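# MINIMAX AND ADAPTIVE ESTIMATION OF THE RATE FUNCTION OF A RECURRENT EVENT PROCESS UNDER EVENT-DEPENDENT CENSORING

Claude

*Autonomous unpublished manuscript*

*Abstract:* We estimate the rate function of a recurrent event process when censoring depends on the events already experienced and the dependence between events is unspecified. The rate has smoothness $\beta$, and the censoring hazard is an unknown function, of smoothness $s$, of the last $d$ event times. We find the minimax risk, up to logarithms, at a point and in every $\mathbb L_q$. The rate available under independent censoring is lost below the threshold $s/d=\beta/(2\beta+1)$ for the MISE, and below $s/d=1/2$ for the MSE. An explicit estimator, built on a leave-one-out extension of the Kaplan-Meier weights, reaches the minimax exponent of the MISE without knowledge of $\beta$, $s$ or $d$. At a point, adaptation to both $\beta$ and $s$ costs a power of the sample size, which we determine for $s>d/4$.

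*Key words and phrases:* Adaptive estimation, dependent censoring, inverse probability weighting, kernel estimator, minimax rate, recurrent event process.

## 1. Introduction

Hospital admissions, relapses and equipment failures can occur several times in the same subject. Their frequency is summarized by the rate function, the derivative of the expected number of events. This function can be estimated with no model for the dependence between the events of a subject, provided that censoring is independent of these events. A patient who leaves a trial because of recent relapses violates that condition, and the usual estimators are then inconsistent (Cook et al. (2009)). We ask how well the rate function can be estimated when the condition is dropped and the event process is still not modeled.

Under independent censoring, the mean function was studied by Lawless and Nadeau (1995) and Ghosh and Lin (2000), and kernel estimators of the rate by Chiang, Wang, and Huang (2005). Bouaziz, Comte, and Guilloux (2013) gave a nonasymptotic theory that allows a terminal event. They weighted the events with the modified Kaplan-Meier estimator of Lo, Mack, and Wang (1989), and chose the bandwidth by the method of Goldenshluger and Lepski (2011). Their estimators reach the rate $n^{-\beta/(2\beta+1)}$ adaptively, with a logarithmic loss at a point. Their argument rests on a nearly parametric error for the weights, which is out of reach when censoring depends nonparametrically on the past.

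Work on dependent censoring has concentrated on the mean function and on regression parameters. Inverse weighting (Robins and Rotnitzky (1992)) was applied to recurrent events by Miloslavsky et al. (2004) and Cook et al. (2009). Satten, Datta, and Robins (2001) and Ryalen, Stensrud, and Røysland (2019) derived weights from a finite-dimensional additive hazards model. Doubly robust methods (Rytgaard and van der Laan (2024)) allow nonparametric censoring, but rely on estimates of the dynamics of the event process; Baer et al. (2023) discuss the difficulty of conditioning on the event history in such methods. Some regularity is unavoidable, by Robins and Ritov (1997).

For baseline covariates, it is known that a parameter can be estimated much better than the nuisance functions that identify it. Robins et al. (2009) gave minimax lower bounds for a mean with missing outcomes. Newey and Robins (2018) and Hirshberg, Maleki, and Zubizarreta (2019) obtained root-$n$ rates with undersmoothed series and kernel ridge estimators when the regression function has smoothness above $d/2$. Kennedy et al. (2024) showed that rough nuisance functions change the pointwise minimax rate of a conditional treatment effect. We know of no minimax or adaptive theory for a rate function under event-dependent censoring.

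In this paper, we provide such a theory. Suppose that the censoring hazard is an $s$-smooth function of the last $d$ event times, and put $\sigma=\min(s/d,1/2)$. We prove that the minimax $\mathbb L_q$-risk is $n^{-\alpha_q}$, up to logarithms, where
$$\alpha_q=\min\Big\{\frac{\beta}{2\beta+1},\ \sigma,\ \frac{\sigma(\beta+1/q)}{\beta+\sigma}\Big\},\qquad 1\le q\le\infty,\tag{1.1}$$
and that the pointwise exponent is $\alpha_\infty$. In particular, event-dependent censoring does not affect the order of the MISE when $s>\beta d/(2\beta+1)$. An analysis that charged the estimator with the error $n^{-s/(2s+d)}$ of estimating the hazard would require $s\ge\beta d$. We also show that pointwise and global adaptation, which differ by a logarithm in Bouaziz, Comte, and Guilloux (2013), now differ by a power of $n$.

Our starting point is that the Lo-Mack-Wang weights used by these authors are exactly those of a leave-one-out ridge regression of the censoring indicators on a constant. We regress on the event history instead. Since no subject helps to predict its own censoring, the noise in the weights enters the estimator only through a martingale, and the remaining drift is an error of interpolation from noiseless data.

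Section 2 describes the model. Section 3 defines the estimator and bounds its MSE and MISE. The minimax rates are in Section 4, adaptation is treated in Section 5, and Section 6 lists what remains open. Sections 7 and 8 contain the proofs and the technical lemmas.

## 2. Notation and Assumptions

### 2.1. Notation

Fix $\tau>0$. We write $\|\cdot\|_q$ for the norm of $\mathbb L_q[0,\tau]$, with $\|\cdot\|=\|\cdot\|_2$, and $|\cdot|_q$ for the $\ell_q$ norm of a vector. Let $b$ be the largest integer strictly below $\beta$. The Hölder norm $\|f\|_{C^\beta}$ is the sum of the supremum norms of the derivatives of order at most $b$ and of the $(\beta-b)$-Hölder constants of those of order $b$.

The letter $c$ and the symbols $\lesssim$, $\gtrsim$, $\asymp$ involve constants that depend only on the fixed parameters of the assumptions and statements, never on $n$, $h$ or the particular law. We take $n$ larger than such a constant.

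### 2.2. Process assumptions

Let $D$ be the time of the terminal event and $N^*$ the simple counting process of the recurrent events, with no jump after $D$. The complete data are $Z=(N^*,D)$, and the rate function $\lambda$ is defined by $\mathbb E[N^*(t)]=\int_0^t\lambda(u)du$. With $C$ the censoring time, we observe $n$ independent copies of
$$T=D\wedge C,\qquad \delta=I(D\le C),\qquad N(\cdot)=N^*(\cdot\wedge C).$$
The history at time $t$ is $X(t)=(X^1(t),X^2(t),\dots)\in\mathcal X=[-1,\tau]^{\mathbb N}$. Here $X^m(t)$ is the time of the $m$th most recent event strictly before $t$, or $-1$ if there are fewer than $m$ such events.

**Assumption 1.** There is a measurable $\gamma:[0,\tau]\times\mathcal X\to[0,c_\gamma]$ such that
$$\mathbb P[C>t\mid Z]=\exp\Big(-\int_0^t\gamma(u,X(u))du\Big),\qquad t\le\tau\wedge D.$$

This is coarsening at random with a bounded hazard. Independent censoring corresponds to a function $\gamma$ of $t$ alone. The next assumption is that of Bouaziz, Comte, and Guilloux (2013).

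**Assumption 2.** $N^*(\tau)\le c_\tau$ almost surely, and $\|\lambda\|_\infty\le L$.

### 2.3. Kernel and functional assumptions

For $\beta,s>0$ and an integer $1\le d\le c_\tau-1$, let $\mathcal P(\beta,s,d)$ be the set of laws satisfying Assumptions 1 and 2 for which
$$\|\lambda\|_{C^\beta[0,\tau]}\le L,\qquad \gamma(t,x)=\gamma_t(x^1,\dots,x^d),\qquad\sup_t\|\gamma_t\|_{C^s(\mathbb R^d)}\le L.$$
No regularity of $\gamma$ in $t$ is required. The joint law of the event times and of $D$ is otherwise arbitrary, and need not have a density. Throughout, $\sigma=\min(s/d,1/2)$.

**Assumption 3.** For $0<h\le\tau/2$, the measurable function $K_h$ on $[0,\tau]^2$ satisfies $|K_h(t,u)|\le c_Kh^{-1}I(|t-u|\le h)$, and $\int_0^\tau K_h(t,u)f(u)du=f(t)$ for all polynomials $f$ of degree at most $\ell$.

One may take a usual kernel of order $\ell$ in the interior and a one-sided kernel near the endpoints. Assumption 3 is in force from now on. With $f_h(t)=\int K_h(t,u)f(u)du$, Taylor's formula gives
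$$\|f_h-f\|_\infty\lesssim\|f\|_{C^\beta}h^\beta,\qquad\beta\le\ell+1.\tag{2.1}$$

## 3. The MSE and MISE of $\hat\lambda_h$

### 3.1. Kernel estimator

Let $R(t)=\{i:T_i\ge t\}$. A *rule* is a matrix $A(t)=(a_{ij}(t))$, computed measurably from $R(t)$ and $(X_i(t))_{i\in R(t)}$, with entries in $[-1,1]$ that vanish unless $i$ and $j$ are distinct elements of $R(t)$. When subject $j$ is censored, the weight of subject $i$ is multiplied by $1+a_{ij}$:
$$w_i(t)=\prod_{j:\ \delta_j=0,\ T_j<t}\big(1+a_{ij}(T_j)\big).$$
With the truncation level $\omega=n^{1/\sqrt{\log\log n}}=n^{o(1)}$, the associated estimator is
$$t\longmapsto\frac1n\sum_{i=1}^n\int_0^\tau K_h(t,u)\,(w_i(u)\wedge\omega)\,dN_i(u).\tag{3.1}$$

Let $k$ be a measurable positive semidefinite kernel on $\mathcal X$ with $k(x,x)\le1$, and $\mathbb H$ its reproducing kernel Hilbert space. The *ridge rule* is
$$\Gamma(t)=\big(k(X_i(t),X_j(t))\big)_{i,j\in R(t)},\qquad Q=(I+\Gamma)^{-1},\qquad a_{ij}=-Q_{ij}/Q_{ii}\quad(i\ne j).$$
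Lemma 3 in Section 8 shows that $|a_{ij}|\le1$. By block inversion, row $i$ holds the coefficients of the kernel ridge prediction at $X_i(t)$ from the other subjects at risk. We denote by $\hat\lambda_h$ the estimator (3.1) for this rule.

If $k\equiv1$, then $a_{ij}=1/|R(t)|$, and on $[0,T_i]$ the weight $w_i$ is the inverse of the left-continuous Lo-Mack-Wang survival estimator. Apart from the truncation, $\hat\lambda_h$ is then the estimator of Bouaziz, Comte, and Guilloux (2013). Our default choice has no tuning parameter:
$$k(x,y)=\sum_{d\ge1}\sum_{m\ge1}\frac{\exp\big(-4^m\sum_{j\le d}(x^j-y^j)^2\big)}{d(d+1)\,m(m+1)}.\tag{3.2}$$

### 3.2. Study of the pseudo estimator $\tilde\lambda_h$

Without censoring one would use $\tilde\lambda_h(t)=n^{-1}\sum_i\int K_h(t,u)dN_i^*(u)$.

**Proposition 1.** *Under Assumption 2, $\tilde\lambda_h(t)$ has mean $\lambda_h(t)$ and variance at most $2c_K^2c_\tau L/(nh)$.*

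**Proof.** The mean follows from the definition of $\lambda$. For a bounded function $\varphi$, the Cauchy-Schwarz inequality gives
$$\mathbb E\Big[\Big(\int|\varphi|dN^*\Big)^2\Big]\le c_\tau\mathbb E\int\varphi^2dN^*\le c_\tau L\|\varphi\|^2.\tag{3.3}$$
Take $\varphi=K_h(t,\cdot)$, for which $\|\varphi\|^2\le2c_K^2/h$. ∎

### 3.3. Study of the estimator $\hat\lambda_h$

The effect of censoring is measured by
$$\rho_n=\sup_{t\le\tau}\ \inf_{f\in\mathbb H}\Big\{\sup_{x\in\mathcal X}|\gamma(t,x)-f(x)|+n^{-1/2}\|f\|_{\mathbb H}\Big\}.$$

**Lemma 1.** *Under Assumptions 1 and 2, for $\log n/n\le h\le\tau/2$ and $t\in[0,\tau]$,*
$$\mathbb E\big[(\hat\lambda_h-\tilde\lambda_h)^2(t)\big]\lesssim\frac1{nh}+\frac{\rho_n^2}h+\frac{\omega^2\rho_n^4}{h^2},\qquad \mathbb E\|\hat\lambda_h-\tilde\lambda_h\|^2\lesssim\frac1{nh}+\omega^2\rho_n^2.$$
*The constants do not depend on $k$.*

**Lemma 2.** *For the kernel (3.2) and a law in $\mathcal P(\beta,s,d)$, we have $\rho_n\lesssim n^{-1/2}$ if $s>d/2$, and $\rho_n\lesssim n^{-s/d}\log^2n$ otherwise.*

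Together with (2.1) and Proposition 1, these lemmas give our first result.

**Theorem 1.** *Use the kernel (3.2), and let $\beta\le\ell+1$ and $\omega^2/n\le h\le\tau/2$. Uniformly over $\mathcal P(\beta,s,d)$:*

(a) *if $s>d/2$, then for all $t\in[0,\tau]$,*
$$\mathbb E\big[(\hat\lambda_h(t)-\lambda(t))^2\big]\lesssim h^{2\beta}+\frac1{nh};$$

(b) *for every $s>0$,*
$$\mathbb E\|\hat\lambda_h-\lambda\|^2\lesssim h^{2\beta}+\frac1{nh}+n^{-2\sigma}\omega^2\log^4n.$$

For $h\asymp n^{-1/(2\beta+1)}$, the MSE is of order $n^{-2\beta/(2\beta+1)}$ if $s/d>1/2$, and so is the MISE if $s/d>\beta/(2\beta+1)$. We show next that neither threshold can be lowered.

## 4. Minimax Rates

### 4.1. Main result

Define
$$\mathcal R_{n,q}=\inf_{\hat\lambda}\sup_{\mathcal P(\beta,s,d)}\big(\mathbb E\|\hat\lambda-\lambda\|_q^2\big)^{1/2},$$
where the infimum is over all estimators. For a fixed $t_0\in(0,\tau)$, define $\mathcal R_n(t_0)$ in the same way with the loss $|\hat\lambda(t_0)-\lambda(t_0)|$.

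**Theorem 2.** *For all $\beta,s>0$, $1\le d\le c_\tau-1$ and $1\le q\le\infty$, with $\alpha_q$ as in (1.1),*
$$n^{-\alpha_q}(\log n)^{-3}\lesssim\mathcal R_{n,q}\lesssim n^{-\alpha_q}(\log n)^3.$$
*The same bounds hold for $\mathcal R_n(t_0)$, with exponent $\alpha_\infty=\beta\sigma/(\beta+\sigma)$. The logarithms can be removed for $q\le2$ when $s/d>\beta/(2\beta+1)$, and at $t_0$ when $s/d>1/2$.*

**Remark 1.** The exponents have a simple interpretation. The events in a window of width $h$ come from about $nh$ subjects. If their histories differ from those of all other subjects, the hazard at these histories can be interpolated only to within $(nh)^{-s/d}$. Censoring can therefore hide a bump of height $\min\{h^\beta,(nh)^{-s/d}\}$. The widest bump gives the second exponent in (1.1), and the highest gives the third. For example, if $\beta=1$, $s=2$ and $d=5$, the MISE keeps its usual order $n^{-2/3}$, while the MSE is of order $n^{-4/7}$ up to logarithms.

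### 4.2. An interpolation rule

The ridge rule controls the drift of the weights in $\ell_2$. For $q>2$ we need control in $\ell_{1/\sigma}$, and use a second rule that depends on $d$ and $\ell$ only. It relies on bases of maximal volume, called barycentric spanners by Awerbuch and Kleinberg (2008).

Let $\Psi_i\in\mathbb R^{m_0}$ be the vector of monomials of degree at most $\ell$ in $(X_i^1(t),\dots,X_i^d(t))$. Put $p=\lceil\log^2n\rceil$ and $n_0=2m_0p$. Start from $U=R(t)$ and $A(t)=0$, and repeat the following round while $|U|\ge2n_0$, making all choices in the order of the labels.

1. Cut $[-1,\tau]^d$ into $\lfloor(|U|/(2n_0))^{1/d}\rfloor^d$ equal cubes. Among the subjects of $U$ whose last $d$ event times lie in the same cube, form as many disjoint groups of size $n_0$ as possible.
2. In each group, set aside a subset $S_1$ whose vectors $\Psi_j$ form a basis of maximal volume for the span of the vectors of the group. Repeat on the rest of the group to obtain $S_2,\dots,S_p$.
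3. For each remaining member $i$ of the group and each $b\le p$, write $\Psi_i=\sum_{j\in S_b}c_{ij}\Psi_j$. By Cramer's rule and maximality, $|c_{ij}|\le1$. Set $a_{ij}=c_{ij}/p$ for $j\in S_1\cup\dots\cup S_p$, and remove $i$ from $U$.

We denote by $\bar\lambda_h$ the estimator (3.1) for this rule.

**Proposition 2.** *Let $s\le\ell+1$, $a>0$ and $\log^4n/n\le h\le\tau/2$. For each law in $\mathcal P(\beta,s,d)$ there is a random function $\Delta_h\ge0$ that always satisfies*
$$\|\Delta_h\|_\infty\lesssim\Big(\frac{\log^3n}{nh}\Big)^\sigma,\qquad\|\Delta_h\|_{1/\sigma}\lesssim\Big(\frac{\log^3n}n\Big)^\sigma,$$
*and such that, for every $t\in[0,\tau]$,*
$$\mathbb P\Big[|\bar\lambda_h(t)-\lambda_h(t)|>\frac{2\log^2n}{\sqrt{nh}}+\Delta_h(t)\Big]\lesssim n^{-a}.$$

The upper bound in Theorem 2 is reached, for all $q$ at once, by projecting $\bar\lambda_h$ on the Hölder ball.

## 5. Adaptive Estimation of $\lambda$

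### 5.1. Pointwise bandwidth selection

Fix $d$, $t_0\in(0,\tau)$ and finitely many classes $\mathcal P_j=\mathcal P(\beta_j,s_j,d)$. Put $\sigma_j=\min(s_j/d,1/2)$ and $\alpha(\beta,\sigma)=\beta\sigma/(\beta+\sigma)$. We call exponents $(r_j)$ *attainable* if one sequence of estimators satisfies, for every $j$,
$$\sup_{\mathcal P_j}\big(\mathbb E[(\check\lambda(t_0)-\lambda(t_0))^2]\big)^{1/2}\le n^{-r_j+o(1)}.$$

**Theorem 3.** *If*
$$r_i\wedge r_j\le\alpha(\beta_i\wedge\beta_j,\ \sigma_i\wedge\sigma_j)\quad\text{for all }i,j,\text{ including }i=j,\tag{5.1}$$
*then $(r_j)$ is attainable, with risks of order at most $n^{-r_j}\log^3n$. If all $s_j$ exceed $d/4$, condition (5.1) is also necessary.*

Thus adaptation to $\beta$ alone, or to $s$ alone, costs at most a power of $\log n$. For $s_j>d/4$, the minimax exponents are jointly attainable if and only if the pairs $(\beta_j,\sigma_j)$ are totally ordered coordinatewise. The comparison of pairs of classes follows Cai and Low (2005), and Liu and Gao (2019) found a similar obstruction in density estimation from contaminated data.

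**Example.** Let $d=3$. The classes $(\beta,s)=(1,2)$ and $(2,1)$ have pointwise exponents $1/3$ and $2/7$, but every estimator has exponent at most $1/4$ on one of them. The proof shows that this remains so if the first class is restricted to independent censoring.

### 5.2. Global bandwidth selection

The MISE meets no such obstruction. To simplify notation, suppose that $2n$ subjects are observed. Compute the ridge estimators $\hat\lambda_h$ and $\hat\lambda_h'$ separately on the two halves. Let
$$\mathcal H_n=\{\tau2^{-m}:m\ge1\}\cap[\log n/n,\infty),\qquad h_0=\min\mathcal H_n,$$
and set
$$\hat h=\mathop{\rm argmin}_{h\in\mathcal H_n}\|\hat\lambda_h-\hat\lambda'_{h_0}\|,\qquad\lambda^*=\hat\lambda_{\hat h}.$$
This is a split-sample form of the comparison to overfitting of Lacour, Massart, and Rivoirard (2017). It has no penalty, so no constant has to be calibrated or estimated.

**Theorem 4.** *Under Assumptions 1 and 2,*
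$$\big(\mathbb E\|\lambda^*-\lambda\|^2\big)^{1/2}\le\min_{h\in\mathcal H_n}\big(\mathbb E\|\hat\lambda_h-\lambda\|^2\big)^{1/2}+c\Big(\|\lambda_{h_0}-\lambda\|+\sqrt{\frac{\log n}n}+\omega\rho_n\Big).$$
*In particular, with the kernel (3.2), for all $\beta\le\ell+1$, all $s$ and all $d$,*
$$\sup_{\mathcal P(\beta,s,d)}\mathbb E\|\lambda^*-\lambda\|^2\lesssim n^{-2\beta/(2\beta+1)}+n^{-2\sigma}\omega^2\log^4n.$$

By Theorem 2, $\lambda^*$ is minimax up to a constant on every such class with $s/d>\beta/(2\beta+1)$, and up to a factor $n^{o(1)}$ on the others.

## 6. Concluding Remarks

The rate function can be estimated under event-dependent censoring with no model for the event process, and (1.1) gives the cost of doing so. The upper bounds use only that $X(t)$ is bounded, determined by the complete data, and observed while the subject is at risk. They therefore also hold when covariates or time-dependent markers are included in $Z$ and $X$.

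We have not determined the exact logarithmic factors outside the cases stated in Theorem 2, nor all attainable exponents in Theorem 3 when some $s_j\le d/4$. Our lower bounds use irregular event dynamics, so faster rates may be possible when these dynamics are smooth. The numerical behavior of the estimators remains to be studied.

## 7. Proofs

### 7.1. A martingale decomposition

Let $N_j^C(t)=I(C_j\le t\wedge D_j)$ and $g_j(t)=I(j\in R(t))\gamma(t,X_j(t))$. Let $\mathcal F_t$ be generated by $Z_1,\dots,Z_n$ and by the $N_j^C$ up to time $t$. The complete event histories are thus $\mathcal F_0$-measurable. By Assumption 1, the $N_j^C$ have no common jumps on $[0,\tau]$, and the processes $M_j=N_j^C-\int_0^\cdot g_j$ are orthogonal martingales with predictable variations $\int_0^\cdot g_j$.

For any rule, the matrix $B(t)=\mathrm{diag}(I(i\in R(t)))-A(t)$ is predictable. The nonnegative processes $W_i(t)=w_i(t+)(1-N_i^C(t))$ satisfy $W_i(0)=1$ and
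$$dW_i(t)=-W_i(t-)\sum_jB_{ij}(t)\,dN_j^C(t).\tag{7.1}$$
Moreover, $(w_i(u)\wedge\omega)dN_i(u)=(W_i(u-)\wedge\omega)dN_i^*(u)$.

For a bounded function $\varphi$, put $\Phi_i(v)=\int_{(v,\tau]}\varphi\,dN_i^*$. Fubini's theorem and (7.1) give
$$\begin{aligned}\frac1n\sum_i\int\varphi(u)(W_i(u-)-1)dN_i^*(u)=&-\frac1n\sum_j\int_0^\tau\sum_iB_{ij}(v)W_i(v-)\Phi_i(v)\,dM_j(v)\\&-\frac1n\sum_i\int_0^\tau W_i(v)\Phi_i(v)(Bg)_i(v)\,dv.\end{aligned}\tag{7.2}$$
We set $e_i(t)=\int_0^t|(Bg)_i(v)|dv$ and $e_i=e_i(\tau)$.

### 7.2. Proof of Lemma 1

By Lemma 3, $|Bg|_2\le2\sqrt n\rho_n$ at all times, so that $|e|_2\le2\tau\sqrt n\rho_n$.

*Stopped weights.* Let $B'(t)$ be $B(t)$ with row $i$ replaced by zero whenever $e_i(t)>1$. Let $V_i$ solve (7.1) with $B'$ in place of $B$. Then $\int_0^\tau|(B'g)_i|\le1$, and $V_i=W_i$ unless $i$ belongs to $\mathcal B=\{i:e_i>1\}$. Also, $|\mathcal B|\le4\tau^2n\rho_n^2$.

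For an integer $m\ge2$ and $|b|\le1$, we have $(1-b)^m-1\le-mb+2^mb^2$. Since $\sum_jB_{ij}^2\le2$, it follows that
$$V_i(t)^m\exp\Big(-\int_0^t\big\{m|(B'g)_i|+2^{m+1}c_\gamma\big\}dv\Big)$$
is a bounded nonnegative supermartingale. The maximal inequality gives
$$\mathbb P\Big[\sup_{t\le\tau}V_i(t)\ge x\ \Big|\ \mathcal F_0\Big]\le x^{-m}\exp(m+2^{m+1}c_\gamma\tau).\tag{7.3}$$
With $m=3$ we get $\mathbb E[\sup_tV_i(t)^2\mid\mathcal F_0]\le c$. Hence, by (3.3),
$$\mathbb E\sum_iV_i(v-)^2\Phi_i(v)^2\lesssim n\|\varphi\|^2.\tag{7.4}$$
Next take $m=\lfloor\log_2\log n\rfloor$ and $x=\omega$ in (7.3). The exponential is at most $n^c$, while $\omega^m$ exceeds any fixed power of $n$. Therefore the event $\Omega=\{\max_i\sup_tV_i(t)\le\omega\}$ satisfies $\mathbb P[\Omega^c]\lesssim n^{-10}$. As $|\hat\lambda_h|+|\tilde\lambda_h|\lesssim n^2$, the contribution of $\Omega^c$ to both risks is negligible.

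*Decomposition.* Let $\mathcal M[\varphi]$ and $\mathcal D[\varphi]$ be the two terms on the right of (7.2), written for $(B',V)$. With $\varphi_t=K_h(t,\cdot)$,
$$\hat\lambda_h(t)-\tilde\lambda_h(t)=\mathcal M[\varphi_t]+\mathcal D[\varphi_t]+\mathcal E(t),\tag{7.5}$$
where
$$\mathcal E(t)=\frac1n\sum_{i\in\mathcal B}\int\varphi_t(u)\{W_i(u-)\wedge\omega-V_i(u-)\}dN_i^*(u).$$
The operator norm of $B'$ is at most 2. The orthogonality of the $M_j$, the Cauchy-Schwarz inequality and (7.4) then yield
$$\mathbb E\big[\mathcal M[\varphi]^2\big]\lesssim\|\varphi\|^2/n,\qquad\mathbb E\big[\mathcal D[\varphi]^2\big]\lesssim\rho_n^2\|\varphi\|^2.\tag{7.6}$$
On $\Omega$, $|\mathcal E(t)|\lesssim\omega|\mathcal B|/(nh)\lesssim\omega\rho_n^2/h$. Since $\|\varphi_t\|^2\lesssim1/h$, the pointwise bound follows.

*Integrated bound.* Let $\nu_i(t)$ be the number of jumps of $N_i^*$ in $[t-h,t+h]\cap[0,\tau]$, and put $\bar\nu=\sup_t\sum_i\nu_i(t)/(nh)$. Note that $\int\nu_i(t)dt\le2c_\tau h$. Since $I(i\in\mathcal B)\le e_i$, on $\Omega$ we have
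$$|\mathcal D[\varphi_t]+\mathcal E(t)|^2\lesssim\Big(\frac\omega{nh}\sum_ie_i\nu_i(t)\Big)^2\le\frac{\omega^2\bar\nu}{nh}\sum_ie_i^2\nu_i(t).$$
By Lemma 4, $\mathbb E\bar\nu\lesssim1$, so that
$$\mathbb E\Big[I(\Omega)\int_0^\tau|\mathcal D[\varphi_t]+\mathcal E(t)|^2dt\Big]\lesssim\omega^2\rho_n^2.\tag{7.7}$$
With (7.5) and the first bound in (7.6), this ends the proof. ∎

### 7.3. Proof of Proposition 2

*Properties of the rule.* In each round, at most $|U|/2$ subjects are left out of the groups, and at least half of each group is removed. So $|U|$ shrinks by at least a quarter, and there are $O(\log n)$ rounds. A round adds at most $n_0/p=2m_0$ to the absolute sum of a column. Thus
$$|a_{ij}|\le1/p,\qquad\sum_j|a_{ij}|\le m_0,\qquad\sum_i|a_{ij}|\lesssim\log n.\tag{7.8}$$
Suppose that $i$ is removed in a round that starts from $U$. Row $i$ of $B$ annihilates polynomials of degree at most $\ell$, and involves only points in a cube of side $O((n_0/|U|)^{1/d})$. Taylor's formula gives
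$$|(Bg)_i|\lesssim(n_0/|U|)^{s/d}\le(n_0/|U|)^\sigma.$$
Put $r=1/\sigma$. Each round contributes $O(n_0)$ to $|Bg|_r^r$, and so do the subjects never removed, of whom there are fewer than $2n_0$. Hence $|Bg|_r^r\lesssim\log^3n$ at all times and, by Minkowski's inequality,
$$\sum_ie_i^r\lesssim\log^3n.\tag{7.9}$$

*The weights are bounded.* We have $\sup_tW_i(t)\le\exp(\sum_j\int_0^\tau|a_{ij}|dN_j^C)$. The process
$$\exp\Big(p\sum_j\int_0^t|a_{ij}|dN_j^C-\sum_j\int_0^t(e^{p|a_{ij}|}-1)g_j\,dv\Big)$$
is a martingale, and $e^x-1\le2x$ on $[0,1]$. By (7.8), $\mathbb E\sup_tW_i(t)^p\le\exp(2pm_0c_\gamma\tau)$. With probability at least $1-ne^{-p}$, all the $W_i$ therefore stay below $c_W=\exp(2m_0c_\gamma\tau+1)\le\omega$.

*Decomposition.* On that event, (7.2) with $\varphi=K_h(t,\cdot)$ gives
$$|\bar\lambda_h(t)-\tilde\lambda_h(t)|\le\Big|\sum_j\int_0^\tau z_jdM_j\Big|+\frac c{nh}\sum_ie_i\nu_i(t),$$
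where $z_j(v)=n^{-1}\sum_iB_{ij}(v)(W_i(v-)\wedge c_W)\Phi_i(v)$. By Lemma 4, we may also restrict to an $\mathcal F_0$-measurable event $\{\bar\nu\le c\}$ of probability $1-O(n^{-a})$. There, Hölder's inequality bounds the last term by
$$\Delta_h(t):=c\Big(\frac1{nh}\sum_ie_i^r\nu_i(t)\Big)^\sigma.$$
The two bounds on $\Delta_h$ follow from (7.9), $\nu_i\le c_\tau$ and $\int\nu_i\le2c_\tau h$.

On $\{\bar\nu\le c\}$, (7.8) gives $\max_j|z_j|\lesssim\log n/(nh)$ and $\sum_j|z_j|\lesssim1$. The jumps and the predictable variation of $\sum_j\int z_jdM_j$ are thus both $O(\log n/(nh))$.

A martingale that starts at zero, with jumps bounded by $b$ and predictable variation bounded by $v$, exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2v+2bx))$ (van de Geer (1995)). For $x=\log^2n/\sqrt{nh}\le1$, this is at most $2\exp(-\log^3n/c)$. Bernstein's inequality and Proposition 1 give the same bound for $\tilde\lambda_h(t)-\lambda_h(t)$. ∎

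### 7.4. Proof of Theorem 2: upper bound

We combine a projection with an interpolation inequality, a device used by Nemirovski (2000). Choose $\ell+1\ge\beta\vee s$, $h=n^{-1/(2\beta+1)}$, $\varepsilon_n=h^\beta\log^3n$ and $r=1/\sigma\ge2$. Let $\lambda^\circ$ be a measurable minimizer of the continuous criterion
$$\mathcal C(f)=\big\|(|\bar\lambda_h-f|-\varepsilon_n)_+\big\|_r$$
over the set $\{\|f\|_{C^\beta}\le L\}$, which is compact for the supremum norm. By (2.1), Proposition 2 with $a=2r+1$, the bound $|\bar\lambda_h|\lesssim n^2$ and Fubini's theorem,
$$\mathbb E[\mathcal C(\lambda)^r]\lesssim\log^3n/n.\tag{7.10}$$

Put $f=\lambda^\circ-\lambda$ and $y=\|(|f|-2\varepsilon_n)_+\|_r$. Then $y\le2\mathcal C(\lambda)$ and $y\lesssim1$. For $q\le r$ we have $\|f\|_q\lesssim\varepsilon_n+y$.

Now let $q>r$. For any $0<b\le\tau/2$, (2.1) and Hölder's inequality give
$$\|f\|_\infty\le\|f-f_b\|_\infty+\|f_b\|_\infty\lesssim b^\beta+\varepsilon_n+b^{-\sigma}y.$$
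Optimizing in $b$ yields $\|f\|_\infty\lesssim\varepsilon_n+y^{\beta/(\beta+\sigma)}$. If the first term is the larger, $\|f\|_q\lesssim\varepsilon_n$. Otherwise
$$\|f\|_q\lesssim\varepsilon_n+\|f\|_\infty^{1-r/q}y^{r/q}\lesssim\varepsilon_n+y^{(\beta+1/q)/(\beta+\sigma)}.$$
In all cases the power of $y$ is at most one. Jensen's inequality and (7.10) give $(\mathbb E\|f\|_q^2)^{1/2}\lesssim n^{-\alpha_q}\log^3n$. The case $q=\infty$ covers the pointwise risk. The upper bounds without logarithms come from Theorem 1. ∎

### 7.5. Proof of Theorem 2: lower bound

Take no censoring, no death, and a single event that occurs with a small fixed probability. This submodel is at least as hard as estimating a $\beta$-Hölder density from $n$ observations. The minimax risk for that problem is at least of order $n^{-\beta/(2\beta+1)}$, at a point and in $\mathbb L_1$ (Devroye and Györfi (1985); Tsybakov (2009)). This settles the first exponent in (1.1), and we may assume that $\sigma=s/d<1/2$.

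For the other exponents we use priors with matching moments, following Lepski, Nemirovski, and Spokoiny (1999). Zeng et al. (2024) applied that method to treatment effects with discrete covariates.

*Ingredients.* Fix $0<t_1<t_2<t_0$ and $0<h_1\le1$ with $[t_0-h_1,t_0+h_1]\subset(t_2,\tau)$. The width $h$ is either $h_1$ or $n^{-\sigma/(\beta+\sigma)}$. Let $\phi$ be a $C^\infty$ density supported in $[-1,1]$ with $\phi(0)>0$, and put $\phi^h(t)=\phi((t-t_0)/h)$. Let $\phi_*\ge0$ be a $C^\infty$ function supported in $(t_2,\tau)$ that exceeds $2\sup\phi$ on $[t_0-h_1,t_0+h_1]$.

Let $\xi=(\xi^1,\dots,\xi^d)$ have independent coordinates, with $C^\infty$ densities $f_1,\dots,f_d$ supported in disjoint subintervals of $(0,t_1)$ such that $\xi^1>\dots>\xi^d$. Cut the product of these intervals into $m=\lceil(nh)^{1/d}\rceil^d$ congruent cells, dividing each side equally. Let $\psi_j$ be the rescaling to cell $j$ of a fixed nonzero $C^\infty$ function with values in $[0,1]$ and compact support in the open unit cube. The numbers $q_j=\mathbb E\psi_j(\xi)$ satisfy $q_j\lesssim1/m$ and $1\lesssim\sum_jq_j\le1$.

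Put $J=\lceil\log n\rceil$, $\varrho=1-1/J$, $\eta=1/(4J^2)$ and
$$v(\theta)=(1-2\varrho\cos\theta+\varrho^2)/4\in[\eta,1].$$
The Fourier series of the Poisson kernel gives
$$\pi_J:=\frac1{2\pi}\int_0^{2\pi}\frac{\eta\cos(J\theta)}{v(\theta)}d\theta=\frac{1-\varrho}{1+\varrho}\,\varrho^J\ge\frac1{8J}.\tag{7.11}$$
Finally, let $\kappa\le1/3$ be a small constant and $\varepsilon=(\kappa/2)\min(h^\beta,m^{-\sigma})$.

*A family of laws.* The parameters are $\theta\in[0,2\pi]^m$, a function $\chi$ with $|\chi|\le1$, and a number $b\in[0,1]$. For $x\in\mathbb R^d$, set
$$y(x)=\kappa+\varepsilon\sum_j\psi_j(x)\chi(\theta_j)\frac\eta{v(\theta_j)}\in[\kappa/2,3\kappa/2].$$
With probability $\kappa h$ a subject is *active*, and has events at $\xi^d,\dots,\xi^1$. Given that $\xi$ is in cell $j$, an active subject

- has one more event, with density $\phi^h/h$, with probability $\eta(1+y(\xi))/2$;
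- stays alive with no further event with probability $(v(\theta_j)-\eta)(1+y(\xi))/2$;
- dies at $t_1$ otherwise.

An inactive subject has at most one event. The probability of being inactive with an event in $dt$ is $\kappa(\phi_*-b\phi^h)(t)dt$. There are no other deaths in $[0,\tau]$.

A subject alive after $t_1$ with history $x$ is censored with probability $y(x)/(1+y(x))$, at a uniform time in $(t_1,t_2)$. This means that
$$\gamma_t(x)=\frac{y(x)}{t_2-t_1+y(x)(t_2-t)}\,I(t_1<t<t_2).$$
The $\psi_j$ have disjoint supports and $\varepsilon m^{s/d}\le\kappa$. Hence $\|\gamma_t\|_{C^s}\le c\kappa$, with $c$ independent of $\kappa$. The rate function is
$$\lambda=\lambda^0+\kappa(\Theta-b)\phi^h,\qquad\lambda^0=\kappa h\sum_if_i+\kappa\phi_*,\tag{7.12}$$
where
$$\Theta=\Theta_0+\frac{\varepsilon\eta}2\sum_jq_j\chi(\theta_j)\frac\eta{v(\theta_j)},\qquad\Theta_0=\frac{\eta(1+\kappa)}2.$$
Note that $|\Theta-\Theta_0|\le\varepsilon\le h^\beta$. For $\kappa$ small enough, the law is well defined, and it belongs to $\mathcal P(\beta,s,d)$ whenever $|\Theta-b|\le h^\beta$.

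Given $\xi$ in cell $j$, an active subject has four observable outcomes: a further event, complete follow-up without one, censoring, and death. The first three have probabilities
$$\frac\eta2,\qquad\frac{v(\theta_j)-\eta}2,\qquad\frac{\kappa v(\theta_j)+\varepsilon\eta\psi_j(\xi)\chi(\theta_j)}2,\tag{7.13}$$
and the fourth has probability at least $1/4$. Given the outcome, the law of the later observed times does not involve the parameters.

We call *design* the activity indicators, the vectors $\xi$, and the data of the inactive subjects. For fixed $b$, its law involves neither $\theta$ nor $\chi$. If $n_j$ is the number of active subjects in cell $j$, then
$$\mathbb P[\max_jn_j\ge J]\le m(cnh/m)^J/J!\longrightarrow0.\tag{7.14}$$

*Two priors.* Take $\chi\equiv1$ and $b=\Theta_0$, and draw the $\theta_j$ independently with density $(1\pm\cos J\theta)/(2\pi)$. By (7.13), given the design, the likelihood is a product over cells of polynomials in $\cos\theta_j$ of degree at most $n_j$. Such a polynomial is orthogonal to $\cos J\theta_j$ when $n_j<J$. By (7.14), the total variation distance between the two mixture laws of the sample tends to zero.

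By (7.11), the two prior means of $\Theta$ differ by $\varepsilon\eta\pi_J\sum_jq_j\gtrsim\varepsilon\eta/J$. The prior standard deviations are $O(\varepsilon\eta/\sqrt m)$, which is of smaller order. By (7.12), the priors thus concentrate on two sets of rate functions at $\mathbb L_q$-distance $\gtrsim\varepsilon h^{1/q}J^{-3}$, whose values at $t_0$ differ by $\gtrsim\varepsilon J^{-3}$.

An estimator whose error is below half this separation with probability at least $2/3$, under every law, would distinguish the mixtures. Therefore $\mathcal R_{n,q}\gtrsim\varepsilon h^{1/q}J^{-3}$ and $\mathcal R_n(t_0)\gtrsim\varepsilon J^{-3}$. For $h=h_1$ we have $\varepsilon\asymp n^{-\sigma}$, and for $h=n^{-\sigma/(\beta+\sigma)}$ we have $\varepsilon\asymp h^\beta$. These choices give the last two exponents in (1.1). ∎

### 7.6. Proof of Theorem 3

*Sufficiency.* Take $\ell+1\ge\max_j(\beta_j\vee s_j)$, and let $h$ range over the finitely many values $n^{-\sigma_j/(\beta_i+\sigma_j)}$. Define
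$$I_j=\Big\{x\in\mathbb R:\ |x-\bar\lambda_h(t_0)|\le\big(h^{\beta_j}+(nh)^{-\sigma_j}\big)\log^3n\ \text{ for all these }h\Big\}.$$
Among the nonempty intervals $I_i$, choose one with the largest $r_i$, and let $\check\lambda(t_0)$ be its midpoint. If all are empty, set $\check\lambda(t_0)=0$.

For a law in $\mathcal P_j$, Proposition 2 and (2.1) show that $\lambda(t_0)\in I_j$ with probability $1-O(n^{-6})$. On this event the chosen index $i$ has $r_i\ge r_j$. Use the bandwidth associated with $\beta_i\wedge\beta_j$ and $\sigma_i\wedge\sigma_j$ in both $I_i$ and $I_j$. By (5.1),
$$|\check\lambda(t_0)-\lambda(t_0)|\le4n^{-\alpha(\beta_i\wedge\beta_j,\sigma_i\wedge\sigma_j)}\log^3n\le4n^{-r_j}\log^3n.$$
The complementary event is negligible, since $|\check\lambda(t_0)|\lesssim n^2$ and $r_j\le1/2$.

*Necessity.* For two pairs $(\beta_i,\sigma_i)$ and $(\beta_j,\sigma_j)$ that are ordered coordinatewise, (5.1) follows from Theorem 2. Otherwise, relabel so that $\beta_1<\beta_2$ and $\sigma_2<\sigma_1$. Then $\sigma_2=s_2/d\in(1/4,1/2)$.

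Use the construction of Section 7.5 with $\beta=\beta_1$, $s=s_2$ and $h=n^{-\sigma/(\beta+\sigma)}$, and draw the $\theta_j$ independently and uniformly. Put $\bar\Theta=\Theta_0+\varepsilon\eta\pi_J\sum_jq_j/2$, and consider three families of laws:
$$P^1_\theta:\ \chi=0,\ b=\bar\Theta;\qquad P^2_\theta:\ \chi=\cos(J\cdot),\ b=\Theta;\qquad P^3_\theta:\ \chi=\cos(J\cdot),\ b=\bar\Theta.$$
Under $P^1_\theta$ censoring is independent, and under $P^2_\theta$ the rate is the $C^\infty$ function $\lambda^0$. For small $\kappa$ we thus have $P^1_\theta\in\mathcal P_1$ and $P^2_\theta\in\mathcal P_2$. The two rates do not depend on $\theta$, and differ at $t_0$ by
$$\kappa\phi(0)(\bar\Theta-\Theta_0)\gtrsim n^{-\alpha(\beta_1,\sigma_2)}(\log n)^{-3}.$$
It suffices to show that the three mixture laws of the sample merge in total variation.

The laws $P^2_\theta$ and $P^3_\theta$ differ only for inactive subjects. The function $\phi_*-b\phi^h$ is bounded below on the support of $\phi^h$, and so is the probability of being inactive with no event. Their squared Hellinger distance is therefore $O(h(\Theta-\bar\Theta)^2)$. Since $\bar\Theta$ is the prior mean of $\Theta$, the squared distance between the $n$-fold products has prior mean $O(nh\varepsilon^2/m)=o(1)$.

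To compare the first and third mixtures, condition on a design with $\max_jn_j<J$, as (7.14) allows. Let $p_i(\theta_j)$ be the probability under $P^1_\theta$ of a given outcome for subject $i$ in cell $j$. It is affine in $\cos\theta_j$. By (7.13), the probability under $P^3_\theta$ is $p_i(1+z_i)$, where $|z_i|\lesssim\varepsilon$ and $p_iz_i$ is a constant multiple of $\cos J\theta_j$. Since $J\varepsilon\to0$,
$$\prod_ip_i(1+z_i)=\Big(\prod_ip_i\Big)\Big(1+\sum_iz_i+O(J^2\varepsilon^2)\Big).$$
Each linear term is $\cos J\theta_j$ times a polynomial in $\cos\theta_j$ of degree less than $J$, and integrates to zero. So the likelihood ratio of the two mixtures in a cell is $1+O(J^2\varepsilon^2)$.

The cells are conditionally independent. The conditional squared Hellinger distance between the mixtures is thus $O(mJ^4\varepsilon^4)=O(J^4m^{1-4\sigma})$. It tends to zero, because $\sigma>1/4$ and $m$ grows as a power of $n$. ∎

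### 7.7. Proof of Theorem 4

Put $x_h=\hat\lambda_h-\lambda$, $y=\hat\lambda'_{h_0}-\lambda$ and $\zeta=\max_{h\in\mathcal H_n}|\langle y,x_h/\|x_h\|\rangle|$, with $0/0=0$. From $\|x_{\hat h}-y\|\le\|x_h-y\|$ we get
$$\|x_{\hat h}\|^2-\|x_h\|^2\le2\zeta(\|x_{\hat h}\|+\|x_h\|).$$
Hence $\|x_{\hat h}\|\le\|x_h\|+2\zeta$ for all $h\in\mathcal H_n$, and it remains to bound $\mathbb E\zeta^2$.

Condition on the first half of the sample, which fixes the $O(\log n)$ directions $f=x_h/\|x_h\|$. By (7.5), applied to the second half with bandwidth $h_0$,
$$y=(\lambda_{h_0}-\lambda)+(\tilde\lambda'_{h_0}-\lambda_{h_0})+\mathcal M[\varphi_\cdot]+(\mathcal D[\varphi_\cdot]+\mathcal E).$$
We bound the first and last terms in norm, using (7.7) on $\Omega$. On $\Omega^c$ we use $\zeta\lesssim n^2$.

For the middle terms, put $\varphi(u)=\int f(t)K_{h_0}(t,u)dt$. Schur's test gives $\|\varphi\|\le2c_K$. The inner products of these terms with $f$ are the centered mean of the variables $\int\varphi\,dN_i^*$, and $\mathcal M[\varphi]$. By (3.3) and (7.6), both have second moment $O(1/n)$. Summing over the directions,
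$$\mathbb E\zeta^2\lesssim\|\lambda_{h_0}-\lambda\|^2+\frac{\log n}n+\omega^2\rho_n^2.$$
This proves the oracle inequality. The second claim follows from Theorem 1(b), Lemma 2, (2.1) and $h_0\le2\log n/n$. ∎

## 8. Technical Lemmas

**Lemma 3.** *For the ridge rule, at all times, $B$ has operator norm at most $2$, $\sum_ja_{ij}^2\le1$ for every $i$, and $|Bg|_2\le2\sqrt n\rho_n$.*

**Proof.** We have $0\prec Q\preceq I$, and Jensen's inequality gives $Q_{ii}\ge(1+\Gamma_{ii})^{-1}\ge1/2$. On $R(t)$, $B=\mathrm{diag}(1/Q_{ii})Q$, which gives the first claim. Since $Q^2\preceq Q$,
$$\sum_ja_{ij}^2=\frac{(Q^2)_{ii}}{Q_{ii}^2}-1\le\frac1{Q_{ii}}-1\le1.$$
Let $S$ map $f\in\mathbb H$ to $(f(X_i(t)))_{i\in R(t)}$, so that $SS^*=\Gamma$. Then $(QS)(QS)^*=\Gamma(I+\Gamma)^{-2}\preceq I/4$. Thus $|Bg|_2\le2|g-Sf|_2+\|f\|_{\mathbb H}$, and we take the infimum over $f$. ∎

**Lemma 4.** *Under Assumption 2, for $\log n/n\le h\le\tau/2$ and $x>0$,*
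$$\mathbb P[\bar\nu>3(2L+x)]\lesssim n^{1-x/c_\tau}.$$
*In particular, $\mathbb E\bar\nu\lesssim1$.*

**Proof.** Cover $[0,\tau]$ by $O(n)$ consecutive half-open intervals of length $h$. A window $[t-h,t+h]$ meets at most three of them. The number $Y$ of events of $[0,\tau]$ in one interval is a sum of $n$ independent variables in $[0,c_\tau]$, each with mean at most $Lh$. Using $e^u\le1+2u$ on $[0,1]$, we get $\mathbb Ee^{Y/c_\tau}\le e^{2Lnh/c_\tau}$. Hence $\mathbb P[Y>(2L+x)nh]\le n^{-x/c_\tau}$, and a union bound ends the proof. ∎

**Proof of Lemma 2.** Multiply $\gamma_t$ by a fixed smooth, compactly supported function equal to one on $[-1,\tau]^d$. The product has bounded norm in the Besov spaces $B^s_{\infty,\infty}$ and $B^s_{2,\infty}$. By the Littlewood-Paley decomposition (Triebel (1983)), it equals $\sum_{m\ge1}u_m$, where $u_m$ has Fourier support in the ball of radius $2^m$ and has norm $O(2^{-ms})$ in both $\mathbb L_\infty(\mathbb R^d)$ and $\mathbb L_2(\mathbb R^d)$.

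On that ball, the Fourier transform of $x\mapsto\exp(-4^m|x|_2^2)$ is $\gtrsim2^{-md}$. The squared norm of $u_m$ in the reproducing space of this Gaussian kernel is therefore $O(2^{m(d-2s)})$.

If $k-bk'$ is positive semidefinite for some $b>0$, then the space of $k'$ is contained in $\mathbb H$, and $\|f\|_{\mathbb H}^2\le\|f\|_{k'}^2/b$ (Aronszajn (1950)). By (3.2), it follows that $\|u_m\|_{\mathbb H}\lesssim m2^{m(d/2-s)}$. Taking $f=\sum_{m\le m_1}u_m$ with $2^{m_1d}\asymp n$, we obtain
$$\rho_n\lesssim n^{-s/d}+n^{-1/2}\sum_{m\le m_1}m2^{m(d/2-s)}.$$
The sum is bounded if $s>d/2$, and is $O(n^{1/2-s/d}\log^2n)$ otherwise. ∎
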